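# Decoupled Inventory Control under Economies of Scale: Constant and $\sqrt{\log M}$ Guarantees for Independent Locations

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Must the cost of decoupled control grow with the size of the system? We study $M$ inventories with convex holding/backlog costs that share a nondecreasing, subadditive, lower semicontinuous cost $c$ of their total order. Demands are independent across locations, but may be nonstationary and arbitrarily correlated over time. We prove that locations observing only the time and their own demands can come within a factor $O(\min\{\chi(c),\sqrt{\log M}\})$ of any coupled policy, where $\chi(c)$ measures the long plateaus of $c$. For fixed-plus-linear costs, staircase costs, and power laws with a given exponent, this factor is a constant. The previous guarantee for fixed costs was linear in $M$. Over a finite horizon, the bound is achieved by announcing one price per stage in advance and letting each location optimize alone. Without independence across locations, the ratio can be arbitrarily close to $M$. These are existence results with a large constant, and the policies are time-varying and need not be of $(s,S)$ type.

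## I. Introduction

When several rooms share a compressor, or several stores share a truck, one large order is cheaper than many small ones. A controller that sees every location can exploit this by choosing when to order and whom to include. Such a controller requires communication and a policy on an $M$-dimensional state space. An operator therefore wants to know how much it can save over controllers that each watch one location.

John, Shah, Preiss, Alizadeh, and Marden [1] posed this question for multi-location inventory control. If the ordering cost lies between $lz$ and $hz$, they show that decoupled base-stock policies lose a factor of at most $h/l$, which is tight for that class. If it lies between affine costs with fixed parts $K_l$ and $K_h$, they bound the loss of decoupled $(s,S)$ policies by $M\max\{K_h/K_l,h/l\}$. They suggest that decoupling may be especially harmful in large systems with fixed costs, and they leave open a lower bound that grows with $M$. Neither of their classes contains the standard model of economies of scale, $c(z)=z^\alpha$ with $\alpha<1$.

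Coordination through a common calendar has a long history in joint replenishment, where periodic policies have been developed as heuristics [2]–[4]. Worst-case guarantees are known for deterministic demand [5]–[8], for one stochastic location [9], and for a centrally controlled warehouse network with i.i.d. demand [10]. Closest in spirit are the constant ratios of Mari et al. [11] and Lu et al. [12] for aggregating requests, which combine periodic and immediate service. They allow richer patterns of shared fixed costs than we do, but they assume stationary Poisson arrivals and linear delay, and no stock is held in advance. We know of no earlier bound sublinear in $M$ for decoupled inventory control with a fixed cost and general demands.

We show that when locations are independent, a shared clock recovers the savings of coordination up to a factor that is constant for the usual costs and grows very slowly in general. Our contributions are the following.

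(i) Theorem 1 bounds the price of decoupling by $O(\min\{\chi(c),\sqrt{\log M}\})$ for every nondecreasing, subadditive, lower semicontinuous ordering cost, over finite and infinite horizons. Corollary 2 removes the factor $M$ for the affine-bounded class of [1], provided general decoupled policies are allowed. For sector-bounded costs with economies of scale, it replaces $h/l$ by $O(1+\sqrt{\log(h/l)})$.

(ii) Theorem 3 shows that over a finite horizon the coupling can be replaced by a tariff fixed in advance. What remains is $M$ separate single-location problems.

(iii) Proposition 4 shows that independence across locations cannot be dropped. Under correlated demands, every decoupled policy may lose a factor close to $M$, even with a pure fixed cost.

The proof starts from an arbitrary coupled policy, whose order dates may depend on all demands in any way. Its main step shows that independent locations can only rarely predict those dates much better than the clock does. The exceptions are handled by private reserves of stock. We borrow the view of an order as a collection of separate units [13], and the practice of confining each unit to a window between two quantiles of a fractional solution [7], [14].

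We do not know whether $\sqrt{\log M}$ can be replaced by a constant for every subadditive cost. We also make no claim about efficient computation, or about the narrower class of $(s,S)$ policies.

## II. Multi-Location Inventory Problem

There are $M\ge2$ locations, with dynamics
$$x_{k+1}=x_k+u_k-w_k,\qquad u_k\in\mathbb R^M_{\ge0},$$
and a given initial state $x_0$. Write $W^i=(w^i_0,w^i_1,\dots)$ for the nonnegative demand process of location $i$. Except in Proposition 4, **we assume that $W^1,\dots,W^M$ are independent**. The law of each $W^i$ is arbitrary.

A *policy* $\pi$ chooses $u_k$ as a measurable function of $w_0,\dots,w_{k-1}$ and a random seed independent of the demands. Its cost over $N$ stages is
$$J_\pi=\frac1N\,\mathbb E\sum_{k=0}^{N-1}\Big[c\Big(\sum_i u_k^i\Big)+\sum_i r^i(x^i_{k+1})\Big],$$
where each $r^i$ is nonnegative and convex. For $N=\infty$ we take the limit superior. Let $J_*=\inf_\pi J_\pi$, and let $\mathbf 1(z)$ be the indicator of $z>0$.

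**Definition 1.** A policy is *decoupled* if $u^i_k$ depends only on $k$, on $w^i_0,\dots,w^i_{k-1}$, and on a private seed, with independent seeds at different locations. It is also *Markov* if $u^i_k$ is drawn from a distribution that depends only on $k$ and $x^i_k$.

The Markov decoupled policies are the decoupled policies of [1].

**Definition 2.** A cost $c:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ has *economies of scale* if $c(0)=0$ and $c$ is nondecreasing, lower semicontinuous, and subadditive.

This includes every nondecreasing concave cost with $c(0)=0$. We set $c(\infty)=\sup c$ and $0\cdot\infty=0$. By lower semicontinuity, subadditivity extends to countable sums. For each integer $j$, called a *level*, let
$$q_j=\sup\{z:c(z)\le2^j\}\in[0,\infty],\qquad m_j=2^j/q_j\in[0,\infty].$$
Thus $q_j$ is the quantity that $2^j$ buys, and $m_j$ is its unit price. We have $c(q_j)\le 2^j$, and subadditivity gives
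$$q_{j+1}\ge2q_j,\qquad m_{j+1}\le m_j,\qquad c(z)\le2^j+m_jz. \tag{1}$$

**Definition 3.** Level $j$ is *$n$-long* if $q_j>2^nq_{j-1}$. The *plateau index* $\chi(c)$ is the least integer $n\ge1$ such that at most $n$ levels are $n$-long, or $\infty$ if there is no such integer.

On an $n$-long level, the order size grows more than $2^n$-fold while the cost at most doubles. A large index requires many such plateaus, all very long.

### A. Motivating Example

Let $c=\mathbf 1$, $r^i(x)=\operatorname{dist}(x,[0,M-1])$, $w^i_k=1$, and $x^i_0=i-1$. On its own, a location would order $M$ units whenever it runs empty. The locations are out of phase, so the system then orders at every stage and pays $1$ per stage. If instead all locations order up to $M$ whenever $k$ is a multiple of $M$, the system pays $1/M$ per stage. Both policies are decoupled, so the factor $M$ here comes from ignoring the clock.

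With random demand the right dates are not known in advance, and a coupled controller can choose them after observing everyone. With a nonlinear cost it also chooses among orders with very different unit prices. The question is whether a fixed calendar can still compete.

## III. Policy Comparison

Throughout, $C=2\cdot10^5$, a constant we have not optimized, and
$$n=\min\Big\{\chi(c),\ \big\lceil\sqrt{\log_2M}\,\big\rceil\Big\}. \tag{2}$$

### A. Decoupled Policies

**Theorem 1** (Price of decoupling). *Let $c$ have economies of scale, and let demands be independent across locations. For every horizon $N\le\infty$, initial state, and policy $\pi$, there is a decoupled policy $\pi_\circ$ with*
$$J_{\pi_\circ}\le C\,n\,J_\pi .$$
*At every location and stage, the expected holding/backlog cost of $\pi_\circ$ is at most four times that of $\pi$. If demands are also independent across stages, $\pi_\circ$ can be taken to be Markov.*

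The bound does not involve the horizon, the demand distributions, or the holding/backlog costs. For any cost with finite plateau index, it is also bounded uniformly in $M$. We prove the theorem in Section IV and first evaluate it on familiar costs.

**Corollary 2.** *Let demands be independent across locations. The infimum of $J_\pi$ over decoupled policies is at most $J_*$ times the following factor, where the constants in $O(\cdot)$ are absolute.*

1. *$C\lceil2/\alpha\rceil$, if $c(z)=K\mathbf 1(z)+mz^\alpha$ with $K,m\ge0$ and $0<\alpha\le1$.*
2. *$2C$, if $c(z)=K\lceil z/z_0\rceil$ with $K,z_0>0$.*
3. *$2C\max\{K_h/K_l,h/l\}$, if $K_l\mathbf 1(z)+lz\le c(z)\le K_h\mathbf 1(z)+hz$ with positive parameters. Here $c$ need not have economies of scale.*
4. *$O\big(1+\log(K_h/K_l)+\sqrt{\log(h/l)}\big)$, if $c$ is as in 3) and has economies of scale.*
5. *$O\big(1+\sqrt{\log(h/l)}\big)$, if $lz\le c(z)\le hz$ with $l>0$ and $c$ has economies of scale.*

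By part 3, the lower bound growing with $M$ that was left open in [1] does not exist for the full class of decoupled policies.

*Proof.* In 1) with $m>0$, we have $q_j=((2^j-K)_+/m)^{1/\alpha}$. Hence $q_j\le3^{1/\alpha}q_{j-1}$ when $2^j\ge4K$, and at most two other levels have $q_j>0$. So $\chi\le\lceil2/\alpha\rceil$. If $m=0$, at most one level is long.

In 2), $q_j=z_0\lfloor2^j/K\rfloor$, so $q_j\le3q_{j-1}$ whenever $q_{j-1}>0$. So $\chi\le2$.

For 3), apply 1) to $c_l(z)=K_l\mathbf 1(z)+lz$ and use $c_l\le c\le\max\{K_h/K_l,h/l\}\,c_l$.

In 4), $q_j=0$ when $2^j\le K_l$, and at most $3+\log_2(K_h/K_l)$ levels satisfy $K_l<2^j<4K_h$. For the higher levels, $l\le m_j\le m_{j-1}\le2h$. A $t$-long level has $m_{j-1}>2^{t-1}m_j$, so for $t\ge2$ at most $\log_2(2h/l)/(t-1)$ higher levels are $t$-long. This bounds $\chi$ as claimed. The same count gives 5), where $l\le m_j\le h$ for all $j$. ∎

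### B. Posted Tariffs

A *tariff* is a deterministic sequence $p_k\in[0,\infty]$. Under a tariff, a location may buy part of its order at the unit price $p_k$ and pay for the rest as if it were alone. Its ordering cost at stage $k$ is then
$$c_k(u)=\inf_{0\le v\le u}\{p_kv+c(u-v)\}. \tag{3}$$

**Theorem 3** (Decoupling by a tariff). *Under the assumptions of Theorem 1, let $N<\infty$. For every policy $\pi$ there is a tariff with the following property. If each location follows an optimal policy for the single-location problem with costs $c_k$ and $r^i$ and demand $W^i$, then the true cost of the system is at most $C\,n\,J_\pi$.*

Once the tariff is posted, a location needs to know nothing about the others, including how many there are.

### C. Correlated Locations

**Proposition 4.** *For every $M$ and $\gamma>0$, there is a finite-horizon problem with $c=\mathbf 1$ and demands dependent across locations in which $J_*>0$ and every decoupled policy satisfies $J_\pi\ge(M-\gamma)J_*$.*

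For fixed costs, a loss of order $M$ is therefore possible, but only under correlation between locations. The example is in the Appendix.

## IV. Construction of the Decoupled Policy

Fix the policy $\pi$. Until Section IV-E the horizon $N$ is finite. Let $\mathbb P^i$ and $\mathbb E^i$ denote conditioning on $W^i$. By independence, this amounts to integrating out the other demand processes and the seed. Hence **the $\mathbb P^i$-probability of an event concerning the orders of $\pi$ through stage $k$ is a function of $w^i_0,\dots,w^i_{k-1}$ alone**, and location $i$ may use it at stage $k$.

For a sequence $f\ge0$ and an interval of stages $I$, write $f(I)=\sum_{k\in I}f(k)$, and write $f(*)$ for the sum over all stages. Call $k$ an *$\eta$-mark* of $f$ if
$$\lfloor f([0,k])/\eta\rfloor>\lfloor f([0,k-1])/\eta\rfloor .$$
There are at most $f(*)/\eta$ marks in all. An interval $I$ contains at most $f(I)/\eta+1$ marks, and it contains at least one if $f(I)\ge\eta$. We also fix
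$$\varepsilon=\frac1{18},\qquad \delta_s=\frac1{(s+1)(s+2)}\quad(s\ge0),\qquad\text{so that}\quad\sum_s\delta_s=1.$$

### A. A Band of Acceptable Orders

Let $U^i_k$ be the cumulative order of location $i$ through stage $k$ under $\pi$. For $a>0$, set $F^i_k(a)=\mathbb P^i[U^i_k\ge a]$. With $\sup\emptyset=0$, define
$$\underline U^i_k=\sup\{a:F^i_k(a)\ge\tfrac34\},\qquad \overline U^i_k=\sup\{a:F^i_k(a)\ge\tfrac14\}.$$
These are finite, nondecreasing in $k$, and known to location $i$ at stage $k$. All cumulative quantities are zero at stage $-1$.

**Lemma 5.** *If a decoupled policy has cumulative orders $V^i_k\in[\underline U^i_k,\overline U^i_k]$, then its expected holding/backlog cost at location $i$ and stage $k$ is at most four times that of $\pi$.*

*Proof.* Given $W^i$, this cost is a nonnegative convex function $g$ of the cumulative order. For $y$ in the band, both $\mathbb P^i[U^i_k\ge y]$ and $\mathbb P^i[U^i_k\le y]$ are at least $1/4$. By convexity, $g\ge g(y)$ on $[y,\infty)$ or on $(-\infty,y]$. Thus $g(y)\le4\,\mathbb E^i g(U^i_k)$. ∎

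It remains to stay in the band cheaply. A *timetable* $\mathcal T$ is a set of *slots* $(k,j)$, each a stage paired with a level. Its *fee* is $\operatorname{fee}(\mathcal T)=\sum_{(k,j)\in\mathcal T}2^j$. A timetable with finite fee defines a tariff: $p_k=m_j$ for the highest slot $(k,j)$ at stage $k$, and $p_k=\infty$ if there is none. By (1), (3), and subadditivity, any orders satisfy
$$\sum_kc\Big(\sum_iu^i_k\Big)\le\operatorname{fee}(\mathcal T)+\sum_{k,i}c_k(u^i_k). \tag{4}$$

**Proposition 6.** *Suppose the expected total ordering cost $\Gamma$ of $\pi$ is finite. There are a deterministic timetable and a deterministic decoupled policy whose cumulative orders $V^i_k$ lie in the band almost surely, such that*
$$\operatorname{fee}(\mathcal T)+\mathbb E\sum_{k,i}c_k(V^i_k-V^i_{k-1})\le46000\,n\,\Gamma .$$

The proof uses two lemmas. The first limits the value of local information about the dates of $\pi$. The second turns order probabilities into a timetable.

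### B. Local Information Rarely Predicts an Order

Let $A_0,\dots,A_{N-1}$ be arbitrary events, and let $\nu(k)=\mathbb P[A_k]$. For $0<\delta\le1$, an interval $I$ is *$\delta$-surprising* at location $i$ if
$$\mathbb P^i\Big[\bigcup_{k\in I}A_k\Big]\ge2\nu(I)+\delta .$$

**Lemma 7.** *For each $i$, let $\mathcal I^i$ be a family of disjoint intervals, determined by $W^i$, that are $\delta$-surprising at location $i$. Then*
$$\sum_{i=1}^M\mathbb E|\mathcal I^i|\le\frac8\delta\ln\Big(\frac{11}\delta\Big)\,\nu(*).$$

The right side does not depend on $M$. This is the step at which the number of locations drops out.

*Proof.* Partition the stages into blocks. Each $(\delta/8)$-mark of $\nu$ is a block by itself. Each maximal run of unmarked stages is a block, and has $\nu$-mass below $\delta/8$.

A surprising interval $I$ has $\nu(I)\le1/2$. It therefore contains at most $4/\delta+1$ marks and meets at most $8/\delta+3\le11/\delta$ blocks. Only the first and last of these can extend beyond $I$, so their total mass is at most $\nu(I)+\delta/4$.

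Let $X^i_B$ indicate that some member of $\mathcal I^i$ meets block $B$. These variables are independent over $i$. Put $\mu_B=\sum_i\mathbb EX^i_B$ and $\gamma=\ln(44/\delta^2)$. Call $B$ *crowded for $i$* if $\sum_{i'\ne i}X^{i'}_B>2\mu_B+\gamma$. This event is independent of $W^i$. By the exponential Markov inequality, its probability is at most
$$\exp\big((e-1)\mu_B-2\mu_B-\gamma\big)\le\delta^2/44 .$$

For $I\in\mathcal I^i$, the $\mathbb P^i$-probability that some block meeting $I$ is crowded for $i$ is thus at most $\delta/4$. Writing $B(k)$ for the block containing $k$, we obtain
$$2\nu(I)+\tfrac34\delta\le\sum_{k\in I}\mathbb P^i\big[A_k\text{ occurs and }B(k)\text{ is not crowded for }i\big].$$

Sum over $I\in\mathcal I^i$ and over $i$, and take expectations. In any outcome, at most $2\mu_B+\gamma+1$ locations $i$ have $X^i_B=1$ with $B$ not crowded for $i$. Hence
$$\sum_i\mathbb E\sum_{I\in\mathcal I^i}\big(2\nu(I)+\tfrac34\delta\big)\le2\sum_B\nu(B)\mu_B+(\gamma+1)\nu(*).$$
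The bound on the mass of the blocks meeting an interval gives
$$\sum_B\nu(B)\mu_B\le\sum_i\mathbb E\sum_{I\in\mathcal I^i}\big(\nu(I)+\tfrac14\delta\big).$$
Subtracting yields $\frac\delta4\sum_i\mathbb E|\mathcal I^i|\le(\gamma+1)\nu(*)$. Finally, $\gamma+1\le2\ln(11/\delta)$. ∎

### C. From Order Probabilities to a Timetable

The *base* $b(j)$ of level $j$ is the largest $n$-long level not exceeding $j$, or $-\infty$ if there is none. The *depth* of $j$ is $d(j)=j-b(j)$. If $q_j>0$, then
$$q_{j-s}>0\quad\text{and}\quad m_{j-s}\le2^{(n-1)s}m_j\qquad\text{for all integers }0\le s\le d(j). \tag{5}$$

**Lemma 8.** *Let $\kappa(k,j)\ge0$ satisfy $\sum_{k,j}2^j\kappa(k,j)<\infty$. There is a random timetable with expected fee at most $70n\sum_{k,j}2^j\kappa(k,j)$, together with an online rule. The rule uses the same randomness, reads a vector $\sigma(k,\cdot)$ at each stage $k$, and picks at most one slot, doing so at that slot's stage.*

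*Consider any fixed input $0\le\sigma\le\kappa$ of finite total mass, supported on levels that have $q_j>0$ and at most $n+1$ distinct bases. Then:*

1. *If the input through stage $k$ has total mass at least $3$, the rule has almost surely picked a slot by stage $k$.*
2. *The expected price $m_j$ of the picked slot, counted as zero if there is none, is at most $7n\sum_{k,j}m_j\sigma(k,j)$.*

The rule proceeds in rounds. Later rounds use smaller orders, which can be scheduled more often but have higher unit prices. Deterministic slots take over where a long plateau blocks this descent.

*Proof.* **The timetable.** Let $\xi_{k,j,s}$ be independent exponential variables of mean one. Put $\theta_s=n(s+1)/\delta_s$, and put $\eta_j=\delta_{d(j)}/(n+1)$ when $d(j)<\infty$. Include two kinds of slots:

- $(k,j-s)$, whenever $0\le s\le d(j)$ and $\xi_{k,j,s}<\theta_s\kappa(k,j)$;
- $(k,b(j))$, whenever $d(j)<\infty$ and $k$ is an $\eta_j$-mark of $\kappa(\cdot,j)$.

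Since $\sum_s2^{-s}\theta_s=64n$ and $2^{-d(j)}/\eta_j\le3(n+1)\le6n$, the expected fee is as stated.

**The rule.** Let the vector $\sigma(k,\cdot)$ arrive at a constant rate during the real interval $(k,k+1]$. Divide real time into consecutive rounds $s=0,1,\dots$. Round $s$ ends as soon as the mass that has arrived during it, at levels with $d(j)\ge s$, equals $\delta_s$.

For $s\le d(j)$, let $\sigma_s(k,j)$ be the part of $\sigma(k,j)$ arriving in round $s$. Mass arriving at level $j$ after round $d(j)$ has ended is called *late*. Level $j$ becomes *armed* when its late mass reaches $\eta_j$.

At stage $k$, the rule considers the following offers, all of which are slots of the timetable:

- a random offer $(k,j-s)$ of rank $s$, if $\xi_{k,j,s}<\theta_s\sigma_s(k,j)$;
- a deterministic offer $(k,b(j))$ of rank $d(j)+1$, if $j$ is armed by time $k+1$ and $k$ is an $\eta_j$-mark of $\kappa(\cdot,j)$.

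At the first stage with an offer, it picks one of least rank, breaking ties in a fixed order. A completed round $s$ makes no random offer with probability
$$e^{-\theta_s\delta_s}=e^{-n(s+1)}. \tag{6}$$

**Part 1.** If every round has ended by time $k+1$, then by (6) there has almost surely been an offer. Otherwise, the mass that is not late is below $\sum_s\delta_s=1$, so the late mass exceeds $2$.

Each base has at most one level of each depth. Hence $\sum_j\eta_j\le1$, where the sum is over levels of finite depth in the support of $\sigma$. Some level $j$ therefore has late mass above $2\eta_j$. It receives mass at least $\eta_j$ after being armed. Since $\sigma\le\kappa$, an $\eta_j$-mark of $\kappa(\cdot,j)$ occurs between the stage of arming and stage $k$, inclusive. That mark is an offer.

**Part 2.** An offer of rank $s\ge1$ exists only once round $s-1$ has ended. It can be picked only if that round made no random offer. This has probability $e^{-ns}$ and is independent of the variables $\xi_{\cdot,\cdot,s}$.

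Use (5) and $2^{n-1}e^{-n}\le e^{-1}$. The random offers contribute to the expected price at most
$$\sum_{s,k,j}e^{-ns}\,\theta_s\sigma_s(k,j)\,2^{(n-1)s}m_j\le n\max_s\big[(s+1)^2(s+2)e^{-s}\big]\sum_{k,j}m_j\sigma(k,j).$$
The maximum is below $5$.

A level $j$ of depth $d$ is armed only if $\sigma(*,j)\ge\eta_j$. Its deterministic offers therefore contribute at most
$$e^{-n(d+1)}\,2^{(n-1)d}\,m_j\,\frac{\sigma(*,j)}{\eta_j}\le(n+1)e^{-n}\,(d+1)(d+2)e^{-d}\,m_j\sigma(*,j)\le2m_j\sigma(*,j).$$
The total coefficient is at most $5n+2\le7n$. ∎

### D. Proof of Proposition 6

If $c$ vanishes at some $z>0$, then $c\equiv0$, and we take $V=\underline U$ with an empty timetable. So assume $c(z)>0$ for $z>0$.

Let $z_k$ be the total order of $\pi$ at stage $k$. When $z_k>0$, its level is $\lambda_k=\lceil\log_2c(z_k)\rceil$. Then $z_k\le q_{\lambda_k}$, so $m_{\lambda_k}z_k\le2^{\lambda_k}$. Define
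$$\nu(k,j)=\mathbb P[z_k>0,\ \lambda_k=j],\qquad\Phi=\sum_{k,j}2^j\nu(k,j)\le2\Gamma .$$
Levels with $q_j=0$ have $\nu(k,j)=0$.

**Step 1: The timetable.** Take the random timetable of Lemma 8 with $\kappa=2\nu/\varepsilon$, drawn independently of the demands.

Call $k$ a *level-$j$ date* if it is an $\varepsilon$-mark of the sequence $2\sum_{\ell\ge j}\nu(\cdot,\ell)$. Add the slot $(k,j)$ for each such date. The added slots have total fee at most
$$\sum_j2^j\,\frac2\varepsilon\sum_{\ell\ge j}\nu(*,\ell)=\frac{4\Phi}\varepsilon. \tag{7}$$

**Step 2: Reserves.** A *level-$j$ reserve* is a request by one location for the quantity $q_j$. Reserves arise in two ways.

*At dates.* Let $\phi(j)$ be the largest $\ell\le j$ with $Mq_\ell\le q_j$; it exists by (1). At each level-$j$ date, every location requests a level-$\phi(j)$ reserve.

*At alarms.* Fix a level $\ell$ and an integer $s\ge0$, and consider the events $A_k=\{z_k>0,\lambda_k=\ell\}$. Location $i$ raises an *$(\ell,s)$-alarm* at stage $k$ if some $\varepsilon\delta_s$-surprising interval ends at $k$ and begins after its previous $(\ell,s)$-alarm, if any. It then requests a level-$(\ell-s)$ reserve.

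Every $\varepsilon\delta_s$-surprising interval contains an $(\ell,s)$-alarm, and the intervals triggering successive alarms are disjoint. Charge each alarm $2^{\ell-s}\ge c(q_{\ell-s})$. By Lemma 7, the expected charge over all locations is at most
$$\frac{8\Phi}\varepsilon\sum_s\frac{2^{-s}}{\delta_s}\ln\frac{198}{\delta_s}\le\frac{8\Phi}\varepsilon\cdot16\ln(198\cdot26)\le\frac{1100\,\Phi}\varepsilon. \tag{8}$$
Here we used Jensen's inequality with $\sum_s2^{-s}/\delta_s=16$ and $\sum_s2^{-s}/\delta_s^2=416$.

**Step 3: Assigning units.** This step is bookkeeping; the actual orders are defined in Step 4. Fix a location $i$ and its demand process. Regard each $a>0$ as a *unit* of its cumulative order, and define
$$\rho(k,j)=\mathbb P^i[U^i_{k-1}<a\le U^i_k,\ \lambda_k=j],\qquad\beta=\sum_{k,j}m_j\rho(k,j).$$
Integrating over units and summing over locations gives
$$\sum_i\mathbb E\int_0^\infty\beta\,da=\mathbb E\sum_{k:z_k>0}m_{\lambda_k}z_k\le\Phi. \tag{9}$$

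The unit *opens* at the first stage $k^-$ with $F^i_k(a)\ge1/4$. It is *due* at the first stage $k^+$ with $F^i_k(a)\ge3/4$. Either stage may fail to exist.

At stage $k$, the unit *holds a level-$j$ option* if its location requested a level-$j$ reserve during $[k^-,k]$. We will assign the unit at most once, while it is open, to a current slot or to an option it holds. The *price* of an assignment at level $j$ is $m_j$.

From stage $k^-$ on, pass $\rho$ through one queue per level, initially empty:
$$\sigma(k,j)=\min\{Q(k-1,j)+\rho(k,j),\ 2\nu(k,j)\},$$
$$Q(k,j)=Q(k-1,j)+\rho(k,j)-\sigma(k,j).$$
Call $\sigma$ the *served* mass. It satisfies $\sigma\le2\nu$, and at each level its total is at most that of $\rho$.

We use the following fact twice. A finite measure on the integers with mass at least $2\varepsilon$ has a *pivot* $j$, with mass at least $\varepsilon$ on each of $(-\infty,j]$ and $[j,\infty)$.

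Let $k_1$ be the stage at which the total served mass reaches $2\varepsilon$, if there is one. Split that stage's vector proportionally, so that the initial portion of served mass is exactly $2\varepsilon$. Call all the remaining served mass *subsequent*.

Let $j_1$ be the least pivot of the initial portion. That portion has mass at least $\varepsilon$ at levels $\ge j_1$, and $\sigma\le2\nu$. So $[k^-,k_1]$ contains a level-$j_1$ date, and from stage $k_1$ on the unit holds a level-$\phi(j_1)$ option.

From stage $k_1$ on, assign the unit as soon as one of the following applies, giving priority in the order listed.

- **(a)** The current stage $k$ is a level-$j_1$ date. Assign the unit to the slot $(k,j_1)$.
- **(b)** The subsequent mass at levels $\le\phi(j_1)$ has reached $\varepsilon$. Assign it to its level-$\phi(j_1)$ option.
- **(c)** The rule of Lemma 8 picks a slot. Assign it to that slot. The rule's input is the subsequent mass at levels $\phi(j_1)<j<j_1$, divided by $\varepsilon$.

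We check that the input in (c) has at most $n+1$ bases. This is immediate if $n=\chi(c)$. Otherwise $n^2\ge\log_2M$. If the range of levels is nonempty, then $q_{j_1}<Mq_{\phi(j_1)+1}$. Hence fewer than $n$ of the levels in $[\phi(j_1)+2,j_1]$ are $n$-long, and the claim follows.

Suppose the unit becomes due and its served mass through $k^+$ is at least $7\varepsilon$. Then the subsequent mass is at least $5\varepsilon$, and one of three cases holds:

- At least $\varepsilon$ of it lies at levels $\ge j_1$. Then $[k_1,k^+]$ contains a level-$j_1$ date, and (a) applies.
- At least $\varepsilon$ of it lies at levels $\le\phi(j_1)$. Then (b) applies.
- At least $3\varepsilon$ of it lies in between. Then (c) applies almost surely, by Lemma 8.

Suppose instead that the served mass through $k^+$ is below $7\varepsilon$. The mass entering the queues during $[k^-,k^+]$ is
$$F^i_{k^+}(a)-F^i_{k^--1}(a)>\tfrac12=9\varepsilon .$$
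So $Q(k^+,\cdot)$ has mass above $2\varepsilon$. Let $j_2$ be its least pivot. Since $\sum_s\delta_s=1$, some level $\ell=j_2+s$ with $s\ge0$ has $Q(k^+,\ell)\ge\varepsilon\delta_s$.

Let $I\subseteq[k^-,k^+]$ be the maximal interval ending at $k^+$ on which this queue is positive. Then
$$\varepsilon\delta_s\le Q(k^+,\ell)=\rho(I,\ell)-2\nu(I,\ell).$$
Now $\rho(I,\ell)$ is at most the $\mathbb P^i$-probability that $\pi$ places a level-$\ell$ order during $I$. So $I$ is $\varepsilon\delta_s$-surprising and contains an $(\ell,s)$-alarm. The unit therefore holds a level-$j_2$ option, and we add a last rule.

- **(d)** If the unit is still unassigned at $k^+$ and its served mass is below $7\varepsilon$, assign it to its level-$j_2$ option.

Thus every unit that becomes due is almost surely assigned during $[k^-,k^+]$.

In each of (a), (b), and (d), $\rho$ has mass at least $\varepsilon$ at levels no higher than the assigned level $j$. Hence $q_j>0$ and $m_j\le\beta/\varepsilon$. The input in (c) depends only on $W^i$, so Lemma 8 bounds its expected price by $7n\beta/\varepsilon$. By (9), the expected price, integrated over all units of all locations, is at most
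$$(7n+1)\,\Phi/\varepsilon. \tag{10}$$

**Step 4: The actual orders.** We drop the index $i$. Let $Y_j(k)$ be the Lebesgue measure of the units assigned to level-$j$ options through stage $k$. It is finite, since open units lie in $(0,\overline U_k]$. The *request* $R_k$ is the sum of three terms:

- the measure of the units assigned to slots at stage $k$;
- the reserves requested at stage $k$;
- the *refills* $q_j\big(\lfloor Y_j(k)/q_j\rfloor-\lfloor Y_j(k-1)/q_j\rfloor\big)$, over all $j$ with $0<q_j<\infty$.

The request may be infinite. The location's cumulative order is
$$V_k=\min\{\overline U_k,\ V_{k-1}+R_k\}.$$
This sequence is finite and nondecreasing. Given the variables $\xi$, the value $V_k$ depends only on the location's demands before stage $k$.

We claim that $V_k\ge\underline U_k$ almost surely. By Fubini's theorem, almost surely almost every due unit is assigned on time. Let $k_0\in[-1,k]$ be the last stage with $V_{k_0}=\overline U_{k_0}$. Then
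$$V_k=\overline U_{k_0}+R((k_0,k]).$$
Every unit in $(\overline U_{k_0},\underline U_k]$ opens after $k_0$ and is due by $k$. Almost all of these units are therefore assigned during $(k_0,k]$. Those assigned to slots are covered by the first term of the requests.

Suppose a set of these units, of measure $y>0$, is assigned to level-$j$ options. They opened after $k_0$, so a level-$j$ reserve of size $q_j$ was requested during $(k_0,k]$. If $q_j$ is finite, the level-$j$ refills in that interval total at least $y-q_j$. In either case, the level-$j$ reserves and refills cover $y$. Summing over $j$ gives $R((k_0,k])\ge\underline U_k-\overline U_{k_0}$, which proves the claim.

**Step 5: The cost.** Let $R'_k$ consist of the slot assignments and the reserves requested at dates. Let $R''_k$ consist of the alarm reserves and the refills. By (3),
$$c_k(V_k-V_{k-1})\le p_kR'_k+c(R''_k).$$
We bound the contributions separately, using subadditivity for $c(R''_k)$.

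- Units assigned to a slot $(k,j)$ cost at most their price, because $p_k\le m_j$.
- Level-$j$ refills cost at most $2^j\lfloor Y_j/q_j\rfloor\le m_jY_j$ in total. This is the price of the units assigned to level-$j$ options.
- The reserves at a level-$j$ date cost at most $m_jMq_{\phi(j)}\le2^j$ over all locations. Their total is thus bounded by (7).
- The alarm reserves are bounded by (8).

Adding the expected fee of the timetable and the bound (10), we obtain
$$\big(140n+4+4+1100+7n+1\big)\frac\Phi\varepsilon\le36\,(147n+1109)\,\Gamma\le46000\,n\,\Gamma .$$
This is an average over $\xi$. Fix a value of $\xi$ for which the cost is no larger and the claim of Step 4 holds for almost all demands. The timetable and the policy are then deterministic, and the policy is decoupled. ∎

### E. Proofs of Theorems 1 and 3

If $J_\pi=\infty$, take $V=\underline U$ and any tariff. So assume $J_\pi<\infty$.

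**Finite horizon.** Proposition 6, Lemma 5, and (4) give the bounds of Theorem 1.

For Theorem 3, post the tariff of the timetable in Proposition 6. Each location's optimal single-location cost is at most its cost under $V^i$. By (4), the true total cost is at most the fee plus the sum of these single-location costs. This is at most $46000\,n\,\Gamma$ plus four times the expected holding/backlog cost of $\pi$, as required.

**Infinite horizon.** Let $\Gamma(N)$ be the expected ordering cost of $\pi$ over the first $N$ stages. For $t\ge0$, let $V^{(t)}$ be the policy of Proposition 6 for the horizon $2^t$. The band does not depend on the horizon.

Let $t(k)$ be the least $t$ with $k<2^t$. At each location, define
$$V_k=\max\big\{V_{k-1},\ V_k^{(t(k))}\big\}.$$
This policy is decoupled and stays in the band.

At the first stage with $t(k)=t$, each location orders at most $V^{(t)}_k$. At the other such stages, it orders at most $V^{(t)}_k-V^{(t)}_{k-1}$. By monotonicity and subadditivity, the ordering cost over these stages is at most the total ordering cost of $V^{(t)}$. The expected ordering cost over the first $N$ stages is therefore at most
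$$46000\,n\sum_{t:\,2^t<2N}\Gamma(2^t).$$
Since $\limsup_N\Gamma(N)/N\le J_\pi$, the long-run average ordering cost is at most $184000\,n\,J_\pi$. Lemma 5 adds at most $4J_\pi$, so the total is at most $C\,n\,J_\pi$.

**Markov policies.** Suppose demands are also independent across stages. We use the argument of Derman and Strauch [15]. Let location $i$ draw $u^i_k$ from the conditional law of the order given $x^i_k$ under the decoupled policy just constructed.

Since $w^i_k$ is independent of $(x^i_k,u^i_k)$, induction on $k$ shows that the law of $(x^i_k,u^i_k,w^i_k)$ is unchanged. Under both policies the locations are independent. Hence the joint law at each stage is unchanged, and so is every expected cost. ∎

## V. Conclusion

For independent locations that share a cost with economies of scale, observing the whole system is worth at most a factor $O(\sqrt{\log M})$. It is worth at most a constant for fixed-plus-linear costs, staircase costs, and power laws with a given exponent. Over a finite horizon, a tariff announced in advance achieves the same bound. Correlation between locations, by contrast, can make coordination worth a factor close to $M$.

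The only nonconstant loss in the proof is the factor $n$ in Lemma 8, and it can be large only for costs with many very long plateaus. Whether such costs force an unbounded price of decoupling remains open. It would also be useful to reduce the constant and to compute a good tariff without access to a good coupled policy.

## Appendix: Proof of Proposition 4

Let $c=\mathbf 1$, $r^i(x)=2\operatorname{dist}(x,[0,1])$, and $x^i_0=1$. Fix a large integer $L$. Set $D_i=L^{i-1}$ and $N=3D_M+1$.

Independently draw $T$ uniformly from $\{D_M+1,\dots,2D_M\}$ and each $\zeta_i$ uniformly from $\{1,\dots,D_i\}$. Location $i$ has demand $1$ at stage $k_i=T-\zeta_i$, demand $1/2$ at stage $k_i+D_i$, and no other demand.

Consider the coupled policy that orders one unit everywhere when all locations are empty. Since $k_1=T-1$ and $k_i<T\le k_i+D_i$ for all $i$, it orders exactly once, at stage $T$. All inventory levels stay in $[0,1]$, so its total cost is $1$. Any policy either orders or pays at least $1$ in backlog. Hence $NJ_*=1$.

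Now take a decoupled policy. Let $t_i$ be the first stage in $[k_i,k_i+D_i]$ at which location $i$ orders, if there is one. It is a function of $k_i$ and the location's private seed.

Suppose there is no such stage, and let $y$ be the amount the location ordered before $k_i$. It pays $2y$ at stage $k_i-1$ and at least $2(1/2-y)_+$ at stage $k_i+D_i$, hence at least $1$. The total cost is therefore at least $M$ minus the number of pairs $i'<i$ for which $t_{i'}$ and $t_i$ exist and coincide.

Such a coincidence requires $|t_i-T|\le D_{i'}$. Fix the seed of location $i$. The variable $k_i$ takes at most $2D_M$ values. For each of them, at most $3D_{i'}$ values of $T$ satisfy the inequality. Each pair of values of $(k_i,T)$ has probability at most $1/(D_MD_i)$.

A coincidence thus has probability at most $6D_{i'}/D_i\le6/L$. The expected total cost is at least $M-3M^2/L$, which exceeds $M-\gamma$ for large $L$. ∎
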